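# A Topological Characterization of Optimal Transport and the Polar Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport plans have two properties that can be stated without mentioning the cost. They are *consistent*: every part of an optimal plan is optimal, and may be exchanged for any other optimal plan with the same marginals. They are also *stable* under weak limits.

We prove a converse. Consider a rule that selects couplings between compactly supported measures on two connected topological manifolds of dimension at least two. Suppose that it is consistent, stable and nondegenerate, the last meaning that an arbitrarily small displacement can decide a two-point problem either way. Then the rule selects exactly the optimal plans of a continuous cost, which is unique up to a positive factor and functions of one variable. Nondegeneracy excludes compact manifolds.

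No differentiability or symmetry is assumed, and the selected plans need not be maps. As an application we characterize the quadratic costs on $\mathbb R^n$, $n\ge2$, and with them the cone in Brenier's polar decomposition.

## 1. Introduction

The polar and $QR$ decompositions of matrices have nonlinear counterparts, whose distinguished factors are Brenier maps [3] and Knothe–Rosenblatt maps [4]. Modin [13] describes such decompositions as sections of a principal bundle over the space of densities. He points out that, in Wasserstein geometry, the horizontal directions do not depend on the reference density. Thus a Brenier map remains optimal however the mass on its graph is reweighted.

The triangular maps share this property, although they are not obtained by minimizing a single real cost. This suggests a question: which intrinsic properties of a way of coupling measures force it to be optimal transport?

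Let us introduce the ingredients. Throughout, $X$ and $Y$ are connected, second countable topological manifolds without boundary, each of dimension at least two. Their points are called *sources* and *targets*. A *plan* is a finite nonnegative Borel measure on $X\times Y$ with compact support. A *rule* is a set of plans, called *selected*, which is closed under positive multiples and contains a plan for every pair of compactly supported marginals of equal mass. We consider three axioms.

- **(A1) Consistency.** If a sum of plans $\pi_1+\pi_2$ is selected, then so is $\pi_1$. So is $\pi_1'+\pi_2$, for every selected $\pi_1'$ with the same marginals as $\pi_1$.
- **(A2) Stability.** A weak limit of selected plans, supported in a common compact set, is selected.
- **(A3) Nondegeneracy.** For $x\in X$ and $y\ne y'$ in $Y$, there are $x'$ arbitrarily close to $x$ such that $\delta_{(x,y)}+\delta_{(x',y')}$ is not selected. The same holds with the roles of $X$ and $Y$ exchanged.

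Call a function on $X\times Y$ *separable* if it has the form $a(x)+a'(y)$.

**Theorem 1.1.** *A rule satisfies (A1)–(A3) if and only if it is the set of optimal plans for a continuous cost $c\colon X\times Y\to\mathbb R$ such that the functions*
$$c(\cdot,y)-c(\cdot,y')\quad(y\ne y'),\qquad c(x,\cdot)-c(x',\cdot)\quad(x\neq x')$$
*have no local extrema, strict or not. The cost is unique up to multiplication by a positive constant and addition of a separable function.*

The condition on $c$ is a topological form of the twist condition in both variables. It holds for $|x-y|^p$ with $p>1$, and it is preserved by arbitrary homeomorphisms of $X$ and $Y$.

The axioms only say which plans are selected. They provide no numbers to add, and the main task is to produce the addition. Some richness is needed for this. On finite sets, every triangulation of a product of two simplices defines a consistent and stable rule, and there are triangulations that come from no cost [8].

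### 1.1. Contributions

The original contributions are

- the construction of a cost from the axioms, with continua and connectedness in place of derivatives (§3);
- the proof that this locally constructed cost governs all selected plans (§4);
- a characterization of the quadratic costs by consistency, stability and translation invariance, given that each measure is coupled with itself only by the identity (§5).

We build on the following.

- Restriction and stability of optimal plans, and the equivalence of optimality and cyclical monotonicity, are classical [16, Chs. 4–5].
- The exchange and extension properties in §2.1 are forms of the axioms of tropical oriented matroids of Ardila and Develin [2].
- Deriving addition from associativity goes back to Aczél [1], Debreu [7] and Gorman [11]. We use the version on intervals due to Maksa [12]. The idea that a complete graph on four vertices forces associativity appears in Zaslavsky's theory of biased expansions [17].

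Related representation theorems for choice rules, due to Roberts [15] and to Gilboa and Schmeidler [10], assume an unrestricted domain or a diversity of preferences. No such assumption is available here. Within transport theory, inverse problems ask whether a cost can be identified when one is known to exist [14], and De Lara and Ganassali [9] compare particular ways of matching measures. We know of no published theorem that derives a continuous cost from (A1)–(A3).

## 2. Geometry of admissible graphs

In §§2–4 we fix a rule satisfying (A1)–(A3). Every statement has a *dual*, obtained by exchanging $X$ and $Y$. Balls are coordinate balls, and a *continuum* is a compact connected set with more than one point.

### 2.1. Admissibility and demand

We view a finite set $G\subset X\times Y$ as a bipartite graph. It is *admissible* if $\pi_G=\sum_{e\in G}\delta_e$ is selected. By (A1), every plan supported in $G$ is then selected. An admissible cycle is called a *tie*.

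**Lemma 2.1.**

1. *Admissibility passes to subsets, and to limits when the edges converge.*
2. *Suppose an admissible $G$ supports a plan with the same marginals as a selected plan $\pi'$. Then $G\cup\operatorname{supp}\pi'$ is admissible. In particular, a cycle is a tie exactly when both its perfect matchings are admissible, and a tie can be added to any admissible graph containing one of them.*
3. *Any $k$ sources and $k$ targets, with repetitions allowed, have an admissible matching.*
4. *If $G\ne\emptyset$ is admissible and $x\in X$, then $G\cup\{(x,y)\}$ is admissible for some target $y$ of $G$.*

*Proof.* Parts 1 and 2 follow from (A1) and (A2). Part 3 holds because the support of a doubly stochastic matrix contains a permutation.

For part 4, add mass $\varepsilon$ to the marginals of $\pi_G$, at $x$ and at some target of $G$, and take a selected plan. Along a sequence $\varepsilon\to0$ these plans converge and have a fixed support $G'$, which contains some $(x,y)$. So $G'$ supports a plan with the marginals of $\pi_G$. By part 2, $G'\cup G$ is admissible. ∎

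Let $H$ be connected and admissible, and let $v$ be any source or target. The *demand* $N_H(v)$ is the set of vertices $w$ of $H$ for which $H\cup\{vw\}$ is admissible. It is nonempty, and it is upper semicontinuous in $v$ and in the vertices of $H$.

**Lemma 2.2.** *Let $H\subset G$ be connected and admissible. If $N_G(v)$ contains a vertex of $H$, then $N_H(v)$ consists of the vertices of $H$ that lie in $N_G(v)$. The graph $G+v$, obtained by joining $v$ to all of $N_G(v)$, is admissible.*

*Proof.* Let $w\in N_G(v)$ be a vertex of $H$ and let $w'\in N_H(v)$. Take a path $w=w_0,z_1,w_1,\dots,z_l,w_l=w'$ in $H$. The plans
$$\delta_{vw}+\sum\delta_{z_iw_i}\qquad\text{and}\qquad\delta_{vw'}+\sum\delta_{z_iw_{i-1}}$$
have the same marginals, and the second is selected. So $vw'$ can be added to every admissible graph containing $G\cup\{vw\}$. Both claims follow. ∎

In particular, adding sources to a connected admissible graph does not change the demand of any source.

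A connected admissible graph is *clean* if no further edge between its vertices can be added. If $G$ is clean, then so are $G+v$ and all connected induced subgraphs of $G$.

### 2.2. Levels

Write both $x\succeq_{yy'}x'$ and $y\succeq_{xx'}y'$ to say that $\{(x,y),(x',y')\}$ is admissible. We use $\succ$ and $\sim$ for the strict and symmetric parts. The relation is closed in all four variables, and it is total.

Suppose $x$ is adjacent to $y$ and $y'$ in $G$, and $N_G(\xi)$ meets $\{y,y'\}$. Lemma 2.1 gives
$$y\in N_G(\xi)\iff \xi\succeq_{yy'}x. \tag{2.1}$$
This implies transitivity. Indeed, if $\xi\succeq_{yy'}x\succeq_{yy'}\xi'$, add $\xi$ and then $\xi'$ to the path $y-x-y'$. The result contains $(\xi,y)$ and $(\xi',y')$.

By Debreu's theorem [6], a closed total preorder on a second countable space is represented by a continuous real function. For $y\neq y'$, let $f_{yy'}$ be such a function for $\succeq_{yy'}$. We call its values *levels*. By (A3) it has no local extrema. Hence it is an open map and its level sets are nowhere dense.

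**Lemma 2.3.** *For every ball $W\ni x$, the level set of $f_{yy'}$ through $x$ contains a continuum in $\overline W$ joining $x$ to $\partial W$.*

*Proof.* Otherwise there is a connected open set $O\ni x$, with $\overline O\subset W$, whose boundary misses the level set. In the chart, let $F$ be the complement of the unbounded component of the complement of $\overline O$. By unicoherence of Euclidean space, $\partial F\subset\partial O$ is connected. So $f_{yy'}-f_{yy'}(x)$ has constant sign on $\partial F$, and $f_{yy'}$ has an extremum in the interior of $F$. This is impossible. ∎

If $x_m\to x$, and the pairs of targets converge, a subsequence of these continua converges in the Hausdorff metric. The limit is a continuum through $x$ in the limiting level set.

### 2.3. Displacing a clean graph

**Lemma 2.4.** *Let $G$ be clean. There are disjoint balls $W_v\ni v$ about its vertices with the following properties, where a tilde denotes displacement of each vertex within its ball.*

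*(a) Let $H\subset G$ be connected, with $\tilde H$ admissible, and let $v$ have a neighbour in $H$. For $v'\in W_v$, the demand $N_{\tilde H}(v')$ consists of displaced neighbours of $v$. In particular, $\tilde G$ is clean whenever it is admissible.*

*(b) In (a), suppose $v\notin H$. If $v$ has exactly one neighbour in $H$, the corresponding edge can be added to $\tilde H$. If it has exactly two, then at least one of the edges can be added. Both can be added if they form a tie with a path in $\tilde H$.*

*(c) Let $C$ be an induced cycle of $G$ with $\tilde C$ a tie. Move one vertex $\tilde v$, whose neighbours are $w,w'$, to $v'\in W_v$. The perfect matching containing $v'w$ is admissible exactly when $v'\succeq_{ww'}\tilde v$. So the tie survives exactly when the level is unchanged.*

*(d) In (c), let $W\subset W_v$ be a ball about $\tilde v$. After any sufficiently small displacement of the other vertices, some position $v'\in W$ restores the tie.*

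*Proof.* Part (a) follows from Lemma 2.2 and upper semicontinuity. Part (b) follows from (a) and Lemma 2.1.

For (c), we have $N_{\tilde C}(v')\subset\{w,w'\}$, so (2.1) applies. If $w$ is in this demand, the matching is admissible. Conversely, suppose the matching is admissible and $w'$ is in the demand. Then the moved cycle is a tie, so $w$ is in the demand as well.

For (d), build the displaced cycle one vertex at a time. By (b), at least one of its matchings is admissible for every $v'\in W$. By (c) and (A3), each matching is inadmissible for some $v'\in W$, and this persists under small displacements. So two nonempty closed sets cover the connected set $W$, and they must meet. ∎

### 2.4. Enlarging a clean graph

The next lemma replaces transversality.

**Lemma 2.5.** *Let $o-x-p-d-q$ be a path in a clean cycle with at least six vertices, where $o,p,q$ are targets. Fix arbitrarily small balls $W_x,W_p,W_d$ about $x,p,d$. After an arbitrarily small displacement of $d$ and $q$ that keeps the tie, there exist*

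- *a continuum $K\subset W_x$ through $x$ on which $f_{po}$ is constant,*
- *a continuum $K'\subset W_d$ through $d$ on which $f_{pq}$ is constant,*
- *a point $p_*\in W_p\setminus\{p\}$,*

*such that $f_{p_*p}(K)\cap f_{p_*p}(K')$ contains an open interval.*

*Proof.* Choose $K$ by Lemma 2.3, and fix $a\ne a'$ in $K$. We claim that the sources lying strictly between $a$ and $a'$ in the order $\succeq_{p_*p}$, for some $p_*\in W_p\setminus\{p\}$, are dense.

Suppose a ball $U$ contains none of them. For the dense set of $p_*$ with $a\not\sim_{p_*p}a'$, connectedness of $U$ gives $U\succeq_{p_*p}a$ or $U\preceq_{p_*p}a$. These two conditions on $p_*$ are closed, so they cover $W_p\setminus\{p\}$. By (A3), neither holds throughout. Since $W_p\setminus\{p\}$ is connected, both hold for some $p_*$. Then $f_{p_*p}$ is constant on $U$, a contradiction.

Move $d$ into this dense set, and restore the tie by moving $q$. Choose $K'$ by Lemma 2.3. Finally, perturb $p_*$ so that $f_{p_*p}$ is not constant on $K'$, keeping $d$ strictly between $a$ and $a'$. ∎

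**Lemma 2.6.** *Let $p,y_1,\dots,y_l$ be distinct targets of a clean graph $G$, with $l\ge1$. Let $p_*$ be a new target with $N_G(p_*)\subset N_G(p)$, and put $g=f_{p_*p}$. Let $I$ be an open interval lying above $g(N_G(p))$. Suppose there are compact sets $K_j\subset X$ with*
$$N_G=\{p,y_j\}\ \text{on }K_j,\qquad g(K_j)\supset I\qquad(1\le j\le l).$$
*Put $y_0=p$. Then there are sources $z_0,\dots,z_l$, arbitrarily close to $\bigcup K_j$, such that adding the paths $p_*-z_j-y_j$ to $G$ gives a clean graph. Moreover, $g(z_0)\in I$.*

*Proof.* For $r\in I$, choose $z\in K_1$ with $g(z)=r$. Since $r$ lies above $g(N_G(p))$, we have $N_{G+z}(p_*)=\{z\}$. Let $N_r$ be the demand of sources in the clean graph $G_r=G+z+p_*$.

By (2.1), any other choice of $z$ is joined to both $p$ and $p_*$ when added to $G_r$. So $N_r$ does not depend on the choice. Since $K_1$ is compact, $N_r(\zeta)$ is upper semicontinuous in $(r,\zeta)$. By Lemma 2.2, $N_r(\zeta)$ is $N_G(\zeta)$, or $\{p_*\}$, or their union. On $K_j$ these cases correspond to $g<r$, $g>r$ and $g=r$.

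Let $O_j$ be the open set of $\zeta$, in a prescribed neighbourhood of $\bigcup K_i$, with $N_G(\zeta)=\{y_j\}$. Put $K_0=K_1$. By (2.1) and (A3), $K_j\subset\overline{O_j}$. Define
$$I_j=\{r\in I: N_r(\zeta)=\{y_j,p_*\}\text{ for some }\zeta\in O_j\}.$$

The set $I_j$ is dense in $I$. Indeed, let $r_-<r_+$ in $I$, and take $\zeta\in O_j$ close to a point of $K_j$ whose level lies between them. Then $N_{r_-}(\zeta)=\{p_*\}$ and $N_{r_+}(\zeta)=\{y_j\}$. Connectedness of $[r_-,r_+]$ gives a point of $I_j$.

The set $I_j$ is also open. A small ball about a witness $\zeta$ contains points with demand $\{y_j\}$ and points with demand $\{p_*\}$. This persists for nearby $r$, and connectedness of the ball gives a new witness.

Choose $r\in\bigcap I_j$, add the witnesses to $G_r$, and delete $z$. ∎

## 3. Construction of the cost

We work with the surplus $b=-c$. For a function $A$ of a source and a target, write $A_\eta=A(\cdot,\eta)$.

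**Definition 3.1.** Let $x\neq x'$. A *model* at $(x,x',y)$ is a pair of continuous functions, $A$ on $U\times V$ and $B$ on $U'\times V$, where $U\ni x$, $U'\ni x'$ and $V\ni y$ are balls with $U\cap U'=\emptyset$. We require that $A(\xi,\cdot)-B(\xi',\cdot)$ represent $\succeq_{\xi\xi'}$ on $V$, for all $\xi\in U$ and $\xi'\in U'$.

### 3.1. Existence of models

We use the following form of the generalized associativity theorem [12].

> Let $\Phi_1,\dots,\Phi_4$ be continuous real functions on products of intervals, strictly monotone in each variable. Suppose that
> $$\Phi_2(\Phi_1(s,t),r)=\Phi_4(s,\Phi_3(t,r))\tag{3.1}$$
> on a product of three intervals. Then there are continuous strictly monotone functions $\alpha,\beta,\gamma,\delta,\varphi$ such that, on the arguments occurring in (3.1),
> $$\delta(\Phi_1(s,t))=\alpha(s)+\beta(t),\qquad \varphi(\Phi_4(s,v))=\alpha(s)+\gamma(v).$$

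By Pexider's equation [1], an additive representation of $\Phi_4$ on a rectangle determines $\alpha$ up to an affine change.

**Proposition 3.2.** *There is a model at every $(x,x',y)$ with $x\ne x'$.*

*Proof. Step 1: a hexagon.* Take a continuum $Z\ni y$ in a level set of $f_{xx'}$, and $z\in Z\setminus\{y\}$. By (A3) there is $d$ near $x$ with $z\succ_{dx}y$. Apply the dual of Lemma 2.6 to the path $x-y-x'$ and the new source $d$. We obtain a clean hexagon
$$y-x-p-d-q-x'-y.$$

*Step 2: a complete graph.* Apply Lemma 2.5 with $o=y$, inside the balls of Lemma 2.4. Slide $x$ along $K$ to a point $a$, and $d$ along $K'$ to a point $a'$, where $f_{p_*p}$ is minimal. The hexagon remains a clean tie.

Lemma 2.6, applied with $K$ and $K'$, now adds $p_*$. The result is a clean graph with four targets $q,p,y,p_*$, in which each pair of targets is joined through a source of its own. Each triple of targets thus spans an induced hexagon.

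*Step 3: associativity.* Displace $y$ to a nearby $\eta$, and keep the other three targets fixed. Record the position of each source by its level for the two targets it joins.

Let $s,t,r$ be the levels of the sources joining $qp$, $p\eta$ and $\eta p_*$. By Lemma 2.4(c,d), there are unique levels that make the following hexagons ties:

| Hexagon on | Source joining | Level |
|---|---|---|
| $q,p,\eta$ | $q\eta$ | $\Phi_1(s,t)$ |
| $p,\eta,p_*$ | $p\,p_*$ | $\Phi_3(t,r)$ |
| $q,\eta,p_*$ | $q\,p_*$ | $\Phi_2(\Phi_1(s,t),r)$ |
| $q,p,p_*$ | $q\,p_*$ | $\Phi_4(s,\Phi_3(t,r))$ |

By choosing nested balls for the sources, we arrange that these functions are defined for all $\eta$ in one ball, with $s$ in a fixed interval $S$. They are continuous by (d) and openness of the level functions. They are injective in each variable by (c), hence strictly monotone.

If the first three hexagons are ties, then Lemma 2.4(b) shows that the whole displaced graph is admissible. So the fourth is a tie as well, and (3.1) holds. Therefore
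$$\alpha_\eta(s)=\delta_\eta(\Phi_1(s,t))-\beta_\eta(t).\tag{3.2}$$

The function $\Phi_4$ does not depend on $\eta$. By Lemma 2.4(d), the open interval of values of $\Phi_3$ contains the original level of the source joining $pp_*$, for all $\eta$ near $y$. Hence $\alpha_\eta$ is an affine function of $\alpha_y$. We may take $\alpha_\eta=\alpha$ for all such $\eta$.

*Step 4: the model.* For $(\xi,\xi',\eta)$ near $(x,x',y)$, let $s$ be the level of a source $\tilde d$ near $a'$ that makes
$$\eta-\xi-p-\tilde d-q-\xi'-\eta$$
a tie. Put $\Theta(\xi,\xi',\eta)=\alpha(s)$. This function is continuous.

The level $f_{p\eta}(\xi)$ is also attained near $a$, by Lemma 2.4(d) applied to the tie with vertices $x,p,a,y$. Thus (3.2) shows that, for fixed $\eta$, the function $\Theta$ is a sum of a function of $\xi$ and a function of $\xi'$. So $\Theta=A(\xi,\eta)-B(\xi',\eta)$ with $A$ and $B$ continuous.

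Finally, take the ties belonging to $\eta$ and to $\tilde\eta$, and form the cycle with target $\tilde\eta$ and the source $\tilde d$ belonging to $\eta$. It differs from each tie at one vertex. Applying Lemma 2.4(c) to both shows that $\Theta$, up to a fixed sign, represents $\succeq_{\xi\xi'}$. ∎

### 3.2. Uniqueness of models

Given a model, let $\mathcal O$ be the set of $(\xi,\eta,\eta')\in U\times V\times V$ such that $\eta\ne\eta'$ and $\xi\sim_{\eta\eta'}\xi'$ for some $\xi'\in U'$. It is open by Lemma 2.4(d). By Lemma 2.3, for each $(\xi,\eta)$ it contains triples with $\eta'$ arbitrarily close to $\eta$. Comparing with $\xi'$ and using transitivity gives
$$A_\eta-A_{\eta'}\ \text{ represents }\succeq_{\eta\eta'}\text{ on }\{\xi:(\xi,\eta,\eta')\in\mathcal O\}.\tag{3.3}$$
In particular, $A$ is not separable on any open product set.

**Proposition 3.3.** *Two models at $(x,x',y)$ are related near this point by*
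$$A'=\lambda A+a(\xi)+h(\eta),\qquad B'=\lambda B+a'(\xi')+h(\eta),\qquad\lambda>0.$$

*Proof.* Take the same balls for both models, so that $\mathcal O$ is the same. Choose $y'\in V$ with $y'\ne y$ and $y'\sim_{xx'}y$. Then choose balls $U_0\ni x$ and $V_0\ni y$ with $U_0\times V_0\times\{y'\}\subset\mathcal O$. For $\eta\in V_0$, put $u_\eta=A_\eta-A_{y'}$. By (3.3),
$$A'_\eta-A'_{y'}=h_\eta\circ u_\eta\quad\text{on }U_0,$$
where $h_\eta$ is continuous and increasing.

Fix $\xi\in U_0$ and $\eta\in V_0$, and let $s=u_\eta(\xi)$. Choose a ball $W\ni\xi$ and a nonempty open $V_1\subset V_0$ with $W\times V_1\times\{\eta\}\subset\mathcal O$. By Lemma 2.3 there are continua $K_m\subset W$ on which $u_\eta=s_m$, where $s\ne s_m\to s$. We may assume that they converge to a continuum $K\subset W$.

Shrink $V_1$ so that $g=A_{\eta_*}-A_\eta$ is nonconstant on $K$ for every $\eta_*\in V_1$. Again by (3.3), there is a continuous function $k$ with
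$$h_{\eta_*}(u_\eta+g)=h_\eta(u_\eta)+k(g)\quad\text{on }W.\tag{3.4}$$

Some open interval $J$ lies in $g(K)$ and in $g(K_m)$ for all large $m$. Subtracting (3.4) on $K$ from (3.4) on $K_m$, we see that
$$h_{\eta_*}(s_m+r)-h_{\eta_*}(s+r)$$
is independent of $r\in J$. A continuous function with constant differences for arbitrarily small nonzero steps is affine, as one sees by mollifying. So $h_{\eta_*}$ is affine on $s+J$, and $k$ is affine on $J$ with the same slope. Now use (3.4) near a point of $K$ where $g\in J$. Since $u_\eta$ is open, $h_\eta$ is affine near $s$, again with that slope.

As $\xi$ was arbitrary, every $h_\eta$ is affine. Its slope $\lambda(\eta)$ is continuous in $\eta$. We have also shown that each value of $\lambda$ is taken on a nonempty open set $V_1$. So $\lambda$ has countable range, and is constant. This gives the formula for $A'$.

Each $(\xi',\eta)$ near $(x',y)$ satisfies $\xi'\sim_{\eta y'}\xi$ for some $\xi\in U_0$. Then $(B_\eta-B_{y'})(\xi')=u_\eta(\xi)$, and likewise for the second model. This gives the formula for $B'$. ∎

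### 3.3. Patching

**Proposition 3.4.** *There is a continuous function $b$ on $X\times Y$ such that $(b,b)$ is a model at every $(x,x',y)$ with $x\neq x'$, and the dual statement holds with the same $b$.*

*Proof.* Consider the germ of $A$ at $(x,y)$, modulo separable functions and positive factors. By Proposition 3.3 it is locally constant in $x'$. Since $X\setminus\{x\}$ is connected, it is a well-defined ray of nonzero germs.

The germ of $B$ lies in the ray at $(x',y)$, because $(B,A)$ is a model at $(x',x,y)$. By (3.3), a model also restricts to a dual model at some $(y,y',x)$. Hence the dual construction gives the same rays.

Pass to the universal covers $\tilde X$ and $\tilde Y$. The factors relating overlapping representatives are locally constant, so we can rescale the representatives to agree modulo locally separable functions. Their cross-differences
$$A(\xi,\eta)-A(\xi,\tilde\eta)-A(\tilde\xi,\eta)+A(\tilde\xi,\tilde\eta)$$
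then agree on small rectangles.

Take paths from base points $x_0,y_0$ to $x,y$, and sum these cross-differences over a fine grid in the product of the two paths. The sum is invariant under refinement and homotopy. It defines a continuous function $b$ on $\tilde X\times\tilde Y$, with $b(x_0,\cdot)=b(\cdot,y_0)=0$, whose germs lie in the rays.

Fix $y$. For a pair $(x,x')$ with distinct projections, normalize the model to the form $(b,\lambda b+h(\eta))$. By Proposition 3.3, the number $\lambda$ and the germ of $h$ modulo constants are unique, and hence locally constant in $(x,x')$. The set of such pairs is connected, because $\dim X\ge2$. Exchanging $x$ and $x'$ replaces $(\lambda,h)$ by $(\lambda^{-1},-\lambda^{-1}h)$. So $\lambda=1$ and $h$ is constant. Thus $(b,b)$ is a model, and the dual argument is identical.

Let $\tau$ be a deck transformation of $\tilde X$. Both $(b,b)$ and $(b(\tau\,\cdot,\cdot),b)$ are models. By Proposition 3.3, $b(\tau x,\cdot)-b(x,\cdot)$ is locally constant. It vanishes at $y_0$, so it is zero. The dual statement also holds, and $b$ descends to $X\times Y$. ∎

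By (A3), all differences $b(\cdot,y)-b(\cdot,y')$ and $b(x,\cdot)-b(x',\cdot)$ at distinct points are therefore open maps.

## 4. Optimality

So far $b$ describes only two-point problems in which one of the two pairs is close together. We now remove this restriction. The *defect* of pairs $(x_i,y_i)_{i\in\mathbb Z_k}$, or of the corresponding oriented cycle, is
$$D=\sum_i\big(b(x_i,y_{i+1})-b(x_i,y_i)\big).$$
A set is cyclically monotone if all tuples drawn from it have $D\le0$. Lemma 2.4(c) and Proposition 3.4 give the following principle.

> **(M)** In a small product neighbourhood of a clean cycle, moving one vertex of a tie preserves the tie exactly when it preserves $D$.

### 4.1. The defect of nearby ties

**Lemma 4.1.** *Let $x,y$ be adjacent vertices of a clean cycle $C$. Every tie sufficiently close to $C$, and differing from it only at $x$ and $y$, has defect $D(C)$.*

*Proof.* Write this part of $C$ as $o-x-y-x'$. Let $C_m\to C$ be such ties, with vertices $x_m,y_m$. It suffices to prove that $D(C_m)=D(C)$ along a subsequence.

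*Step 1: a detour around $y$.* Choose $d\in W_x$ with $y\succ_{dx}o$. Choose a small ball $V\ni y$ with two properties, both holding also for all sources close to $x,x',d$:

- $\eta\succ_{dx}o$ for every $\eta\in V$;
- $b$ represents on $V$ the orders of the three pairs formed from $x,x',d$.

Take continua $Z_m\ni y_m$ in level sets of $f_{x_mx'}$, converging to a continuum $Z\subset V$. Perturb $d$ so that $f_{dx}$ is nonconstant on $Z$. By (M), we may slide $y$ along $Z$ and $y_m$ along $Z_m$. So we may assume that $y$ minimizes $f_{dx}$ on $Z$.

The dual of Lemma 2.6 gives $p,q\in V$ such that adding the path $x-p-d-q-x'$ to $C$ produces a clean graph. Moreover,
$$y\prec_{dx}p\prec_{dx}z^+\quad\text{for some }z^+\in Z.\tag{4.1}$$
Let $C'$ be the cycle that uses this path in place of $x-y-x'$.

Apply Lemma 2.5 to $C'$, within a neighbourhood where (M) holds and $(b,b)$ is a model at $(x,d,p)$. The displacement of $d$ and $q$ preserves (4.1), and by Lemma 2.4 the whole graph stays clean.

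*Step 2: moving $x$ in the detour.* Define
$$u=b_p-b_o,\qquad w=b_p-b_q,$$
shifted by constants so that $u(x)=w(d)=0$. Put $s_m=u(x_m)$ and choose $d_m\to d$ with $w(d_m)=s_m$. The cycle $C'_m$ with vertices $x_m,d_m$ has defect $D(C')$. We claim that it is a tie.

Let $g=b_{p_*}-b_p$. The overlap in Lemma 2.5 provides points of $K$ and $K'$ that strictly interlace in the order $\succeq_{p_*p}$. Since $(b,b)$ is a model, they also interlace for $g$. So there are $a\in K$ and $a'\in K'$ such that $g(a)=g(a')$ is interior to both $g(K)$ and $g(K')$.

By openness, choose $a_m\to a$ and $a'_m\to a'$ with $u(a_m)=w(a'_m)=s_m$. By openness and the intermediate value theorem, choose $p_m\to p_*$ so that $g_m=b_{p_m}-b_p$ satisfies $g_m(a_m)=g_m(a'_m)$. Finally, for large $m$ choose $e_m\in K$ and $e_m'\in K'$ with
$$g_m(e_m)=g_m(e'_m)=g_m(a_m)+s_m.$$
Consider the chain
$$(x,p,d)\to(e_m,p,e'_m)\to(e_m,p_m,e'_m)\to(a_m,p_m,a'_m)\to(a_m,p,a'_m)\to(x_m,p,d_m).$$
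Each arrow consists of moves of single vertices that preserve $D$. By (M), $C'_m$ is a tie.

*Step 3: comparing the two routes.* Both $C_m$ and $C'_m$ are ties. By Lemma 2.4(b), so is the hexagon
$$x_m-y_m-x'-q-d_m-p-x_m.$$
By (4.1) and connectedness, for large $m$ there is $z\in Z_m$ with $z\sim_{d_mx_m}p$. Also $z\sim_{x_mx'}y_m$. By (2.1), the demand of $z$ in the hexagon contains all three sources. Hence $z\sim_{x'd_m}q$ as well.

All these targets lie in $V$, where $b$ represents the three orders. So we may replace each target by $z$ without changing the defect of the hexagon, which is therefore zero. Thus $D(C_m)=D(C'_m)$. The same argument gives $D(C)=D(C')$, and the lemma follows. ∎

**Lemma 4.2.** *Let $x_1-y-x_2$ be a path in a clean cycle $C$. A cycle sufficiently close to $C$, and differing from it only at $x_1$ and $x_2$, is a tie exactly when its defect is $D(C)$.*

*Proof.* For $(\xi_1,\eta)$ in small balls about $(x_1,y)$, restore the tie by moving $x_2$. By (M), the resulting defect $\delta(\xi_1,\eta)$ is well defined. By Lemma 4.1 and Lemma 2.4(d), it is locally constant in $\eta$, and hence independent of $\eta$.

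For $\xi_1$ close to $x_1$, choose $\eta$ close to $y$ so that the tie holds with $x_2$ unmoved. Lemma 4.1 gives $\delta(\xi_1,\eta)=D(C)$. So every tie under consideration has defect $D(C)$. The converse follows from Lemma 2.4(d) and (M). ∎

### 4.2. Cyclical monotonicity

**Proposition 4.3.** *Every admissible set is cyclically monotone.*

*Proof. Step 1: two pairs.* Fix $y\ne y'$, and put $f=f_{yy'}$ and $g=b_y-b_{y'}$. Near each $x$ we have $g=h_x\circ f$, for a continuous strictly increasing germ $h_x$ at $f(x)$. If $f(x)=f(x')$, Lemma 4.2 shows that $h_x-h_{x'}$ is constant near this level.

The germs therefore patch, up to constants, to a strictly increasing function $H$ on the interval $f(X)$. The function $g-H\circ f$ is locally constant, hence constant. So $g$ represents $\succeq_{yy'}$ on all of $X$.

*Step 2: a shortest counterexample.* Suppose that $k\ge3$ is the least length of an admissible tuple with $D>0$. Call such tuples *bad*.

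The sources of a bad tuple are distinct, and so are its targets. Otherwise $D$ would split into the defects of two shorter admissible tuples.

Suppose $(z,y_i)$ and $(z,y_j)$, with $i\ne j$, can both be added to a bad tuple. Consider the tuples
$$(z,y_i),(x_j,y_j),\dots,(x_{i-1},y_{i-1})\qquad\text{and}\qquad(z,y_j),(x_i,y_i),\dots,(x_{j-1},y_{j-1}).$$
Their defects sum to $D$, and both are shorter than $k$ unless $j=i\pm1$. So $j=i\pm1$. If $j=i+1$, then by Step 1 replacing $x_i$ with $z$ gives a bad tuple whose defect is at least $D$.

Taking $z=x_i$, and recalling that sources are distinct, we see that only the edges $(x_i,y_{i+1})$ can be added between the vertices of a bad tuple. There are two possibilities.

- The tuple is the only admissible matching of its points. Then all nearby tuples are admissible, by Lemma 2.1.
- The tuple is one matching of a clean cycle. Then Lemma 4.2 applies.

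In either case, *a small displacement of $x_1,x_2$ that preserves $D$ preserves admissibility.*

*Step 3: bringing two sources together.* Fix the targets of a bad tuple with defect $\delta$, and a path $\gamma\colon[0,1]\to X$ through its sources. Consider the parameters $(s_i)$ for which $x_i=\gamma(s_i)$ gives an admissible tuple with $D\ge\delta$. They form a nonempty compact set. Choose a point of this set minimizing $\min_i|s_i-s_{i+1}|$. After relabelling, and reversing $\gamma$ if necessary, the minimum is $s_2-s_1>0$.

Use Lemma 2.1(4) to add the sources $\gamma(s)$, one at a time, for a countable dense set of $s\in[s_1,s_2]$. Passing to closures gives closed sets $E_j$ covering $[s_1,s_2]$, with $s_1\in E_1$ and $s_2\in E_2$. Any finitely many edges $(\gamma(s),y_j)$ with $s\in E_j$ can be added to the tuple.

By Step 2, only cyclically consecutive sets $E_j$ meet, and a point of $E_j\cap E_{j+1}$ may replace $s_j$. Minimality and distinctness of the sources give
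$$E_1\cap E_2\subset\{s_1\},\qquad E_2\cap E_3\subset\{s_2\},\qquad E_k\cap E_1=\emptyset.$$
By connectedness, it follows first that $E_1=\{s_1\}$ and then that $E_2=[s_1,s_2]$.

Put $u=(b_{y_2}-b_{y_1})\circ\gamma$ and $w=(b_{y_2}-b_{y_3})\circ\gamma$. The defect depends on $s_1,s_2$ through $u(s_1)-w(s_2)$. Step 1 gives $u\ge u(s_1)$ on $[s_1,s_2]$. We also have $w>w(s_2)$ on $[s_1,s_2)$, since otherwise $s_2$ could be replaced by a parameter closer to $s_1$.

So there are $s_1'>s_1$ and $s_2'\le s_2$, arbitrarily close to $s_1$ and $s_2$, with
$$u(s_1')-u(s_1)=w(s_2')-w(s_2).$$
By Step 2 the new tuple is admissible. It has the same defect and a smaller gap, a contradiction. ∎

### 4.3. Proof of Theorem 1.1

For a continuous cost and compactly supported plans, optimality is equivalent to cyclical monotonicity of the support, and it is stable under weak limits [16, Thms. 5.10 and 5.20]. Axiom (A1) holds because the total cost is additive. Axiom (A3) is exactly the absence of local extrema. This proves the "if" part.

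For the converse, take $c=-b$. Proposition 4.3 shows that admissible matchings are optimal. We show by induction on $k$ that every optimal matching $M$ of $k$ labelled sources and targets is admissible.

If two optimal matchings share a pair and one is admissible, then so is the other, by induction and (A1). Let $M'\neq M$ be an admissible matching, which is then optimal. We may assume that it shares no pair with $M$.

- If $M\cup M'$ has several cycles, switch them one at a time.
- Suppose $M\cup M'$ is one cycle and there is a third optimal matching. By linear programming duality, the optimal matchings are the perfect matchings of a certain graph, and this graph contains a chord of the cycle. The chord extends to an optimal matching that shares pairs with both $M$ and $M'$.
- Suppose $M$ and $M'$ are the only optimal matchings and form one cycle. If a source has the same point as its partner in both, then $k=2$ and they define the same plan. Otherwise, an arbitrarily small move of one source makes $M$ the unique optimum, hence admissible. Pass to the limit.

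So a finite set is admissible exactly when it is cyclically monotone.

Next, a plan is selected exactly when every finite subset of its support is admissible. In one direction, restrict the plan to shrinking balls about the given points, normalize each piece, and use (A1) and (A2). In the other, approximate it by finitely supported plans on its support. Hence the selected plans are precisely the optimal ones.

Finally, two continuous costs for the same rule both provide models. By Proposition 3.3, their cross-differences are locally proportional. The factor is locally constant, hence constant. Summing over grids shows that the costs differ by this factor and a separable function. ∎

## 5. The polar and triangular cones

The uniqueness of the cost turns symmetries of the rule into functional equations.

**Corollary 5.1.** *Let $X=Y=\mathbb R^n$ with $n\ge2$. Consider a rule satisfying (A1) and (A2), invariant under separate translations of source and target. Suppose that the identity coupling is the only selected coupling of a measure with itself. Then the rule is optimal transport for the cost*
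$$(x-y)^\top B(x-y),$$
*with $B$ symmetric positive definite. If it is also invariant under simultaneous orthogonal transformations, then $B$ is a multiple of the identity.*

*Proof.* For $y\ne y'$, the preorder $\succeq_{yy'}$ is translation invariant. It is nontrivial, because $y\succ_{yy'}y'$. If it had a local extremum, all sufficiently close points would be equivalent, and it would be trivial. The dual argument is the same, so (A3) holds.

Let $b=-c$ be given by Theorem 1.1. By uniqueness, translating the source by $a$ multiplies its cross-differences by some $\lambda(a)>0$. So each function $g=b_y-b_{y'}$, normalized by $g(0)=0$, satisfies
$$g(x+a)=g(a)+\lambda(a)g(x).$$
Exchanging $x$ and $a$ gives $g(x)(\lambda(a)-1)=g(a)(\lambda(x)-1)$.

If $\lambda\not\equiv1$, all these functions $g$ are proportional. A continuous real function on $\mathbb R^n$ is not injective, so they would all agree at two distinct sources, contrary to (A3). Hence $\lambda\equiv1$ and every $g$ is linear.

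The dual argument shows that $b=x^\top By$ up to a separable function. Optimality of the identity makes $x\mapsto Bx$ cyclically monotone, so $B$ is symmetric and positive semidefinite. It is invertible by (A3). Under orthogonal invariance, $Q^\top BQ$ is proportional to $B$ for every orthogonal $Q$, so $B$ is scalar. ∎

In the last case, the diffeomorphisms whose graphs support only selected plans are those of the form $\nabla\phi$ with $\phi$ convex. They form the polar cone of [13]. Its linear members are the positive definite symmetric matrices.

Two familiar rules show why the axioms are needed.

**Example 5.2 (Triangular transport).** On $\mathbb R^2$, first maximize $\int x_1y_1\,d\pi$, and among the maximizers maximize $\int x_2y_2\,d\pi$. For densities this gives the Knothe–Rosenblatt map, the nonlinear counterpart of the triangular factor in $QR$. The rule satisfies (A1) and (A3), but not (A2). Indeed, the plan sending $(1,1)$ to $(\varepsilon,-1)$ and $(0,0)$ to $(0,1)$ is selected for $\varepsilon>0$ and not for $\varepsilon=0$.

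**Example 5.3 (Bottleneck transport).** On $\mathbb R^n$, select the plans whose supports satisfy
$$\max_i|x_i-y_i|\le\max_i|x_i-y_{i+1}|$$
for all finite tuples. Such plans exist [5]. The rule satisfies (A2), (A3) and the first half of (A1). However, a distant point on the bisector of $y$ and $y'$ is tied with every source near these targets. So $\sim_{yy'}$ is not transitive, and the rule comes from no real cost. The second half of (A1) therefore cannot be dropped.

## 6. Outlook

### 6.1. Compact manifolds

Axiom (A3) fails on compact manifolds, where every level function has extrema. It would be interesting to replace it by the requirement that level sets be nowhere dense. Costs such as $-\log|x-y|$ on the sphere suggest that infinite values must then be allowed.

### 6.2. Iterated costs

Example 5.2 comes from two costs used in order of priority. A natural next question is whether a weaker form of stability characterizes such iterated costs. A positive answer would place the polar and triangular decompositions in a single classification.

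## References

[1] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, 1966.

[2] F. Ardila and M. Develin, Tropical hyperplane arrangements and oriented matroids, *Math. Z.* 262 (2009), 795–816.

[3] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, *Comm. Pure Appl. Math.* 44 (1991), 375–417.

[4] G. Carlier, A. Galichon and F. Santambrogio, From Knothe's transport to Brenier's map and a continuation method for optimal transport, *SIAM J. Math. Anal.* 41 (2010), 2554–2576.

[5] T. Champion, L. De Pascale and P. Juutinen, The ∞-Wasserstein distance: local solutions and existence of optimal transport maps, *SIAM J. Math. Anal.* 40 (2008), 1–20.

[6] G. Debreu, Continuity properties of Paretian utility, *Internat. Econom. Rev.* 5 (1964), 285–293.

[7] G. Debreu, Topological methods in cardinal utility theory, in *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960.

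[8] J. A. De Loera, Nonregular triangulations of products of simplices, *Discrete Comput. Geom.* 15 (1996), 253–264.

[9] L. De Lara and L. Ganassali, What is a good matching of probability measures? A counterfactual lens on transport maps, arXiv:2509.16027.

[10] I. Gilboa and D. Schmeidler, Inductive inference: an axiomatic approach, *Econometrica* 71 (2003), 1–26.

[11] W. M. Gorman, The structure of utility functions, *Rev. Econom. Stud.* 35 (1968), 367–390.

[12] Gy. Maksa, Quasisums and generalized associativity, *Aequationes Math.* 69 (2005), 6–27.

[13] K. Modin, Geometry of matrix decompositions seen through optimal transport and information geometry, *J. Geom. Mech.* 9 (2017), 335–390.

[14] G. Peyré, C. Poon and O. Tron, Second-order geometry of optimal transport: cost identifiability and stability, arXiv:2604.22670.

[15] K. Roberts, The characterization of implementable choice rules, in *Aggregation and Revelation of Preferences*, North-Holland, 1979.

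[16] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[17] T. Zaslavsky, Associativity in multiary quasigroups: the way of biased expansions, *Aequationes Math.* 83 (2012), 1–66.
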